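# Limits of Local Topology Learning from Wiener Filters in Networks of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of a diffusively coupled linear network can be read from the phases of its non-causal Wiener filters, except for parameters that Talukdar et al. call pathological. This article asks whether a better pruning rule can remove the exception. We consider first-order flow networks driven by uncorrelated inputs with rational spectra. A rule may use the exact Wiener filters of all nodes within $r$ hops of a candidate link, with hops counted in the graph of nonzero filters. No such rule is exact, for any $r$, and we determine how strong the hidden links can be. Time is scaled so that the system matrix has norm at most one. If leaks, one-way links and arbitrary input colors are allowed, a link of nearly maximal strength can be hidden for every $r$, in networks of degree three. For RC networks in thermal equilibrium, the limiting strength lies between $E_{2r+1}$ and $2E_{2r+1}$, where $E_d$ is the error of best degree-$d$ polynomial approximation of $\sqrt t$ on $[0,1]$, and $E_{2r+1}\approx0.07/r$ for large $r$. If the input spectra per unit capacitance are within a known factor $\kappa$ of each other, a new rule finds every link stronger than $6\kappa/(r+1)$ and reports no false link. The lower bounds concern rules based on these filters, not arbitrary uses of the data.

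## 1 Introduction

Temperatures in a building, voltages in an RC circuit and opinions in a consensus protocol all evolve through flows along the links of a network. The links often have to be inferred from passive measurements. When the network is large, it is desirable to decide on each link from quantities attached to nearby nodes, since the work can then be distributed.

Multivariate Wiener filters are natural quantities for this purpose. They are the normalized rows of the inverse power spectral density, which also underlies graphical models for time series [3]. In [2] it is shown that the filter of a node involves only its parents, children and spouses. In [1] the authors show that, for diffusive coupling, a filter between strict spouses has phase $\pi$ at every frequency, and they prune such pairs. This recovers the topology unless a true link has zero filter or constant phase $\pi$. Those cases are set aside as pathological.

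The finite sample analysis in [4] retains the exception, as it assumes that the filter of every link has imaginary part bounded away from zero. In [5] a certified reconstruction is given for triangle-free networks without two-way links, together with a non-identifiable example that has direct feedthrough. On the other hand, [6] shows that strictly proper minimum-phase networks are determined by the spectral factor of the *whole* spectral density. A gap therefore remains between a pairwise test that is generically correct and a global computation that needs no genericity. One might hope to close it by using magnitudes as well as phases, or by consulting the filters of a few more nodes.

*Our Contribution:* We determine how much can be gained in this way. The *resolution* $\delta(r,\mathcal F)$ is the smallest strength above which a rule of radius $r$ can find all links in a class $\mathcal F$ without reporting a false one. In our normalization no link is stronger than $1/2$. For first-order flow networks with rational input spectra, and for every $r\ge0$, we prove the following.

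| Class of networks | Resolution | Result |
|---|---|---|
| Arbitrary input colors | $\delta=1/2$ | Theorem 2 |
| RC networks in equilibrium | $E_{2r+1}\le\delta\le2E_{2r+1}$ | Theorem 3 |
| Spectra per unit capacitance within a factor $\kappa$ | $E_{2r+1}\le\delta\le6\kappa/(r+1)$ | Theorem 6 |

In the first class, no radius improves on the rule that never reports a link. In the other two, a radius of order $1/\epsilon$ is necessary and sufficient to find all links stronger than $\epsilon$, for fixed $\kappa$. The upper bounds need no genericity, degree bound or stability margin. We also show that every strongly connected, strictly leaky network with inputs of a common color has the same Wiener phases as some network on the complete graph (Theorem 1). To our knowledge, these are the first lower bounds that apply to all pruning rules of a given radius.

Several of our tools come from elsewhere. The duality between polynomial approximation and moment matching is classical, and is used for $|x|$ in [7]. In [8] it is realized by tridiagonal matrices to bound the query complexity of matrix functions, and Section 4.2 adapts that idea. The square root of a graph Laplacian is known to be a Laplacian with algebraically decaying weights [9], [10]. The cutoff in Section 5 is a discrete form of IMS localization [11]. Spatial decay for the related Riccati equations is studied in [12], [13] under stabilizability and detectability conditions.

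Section 2 describes the model and Section 3 defines local rules. Section 4 contains the lower bounds and Section 5 the algorithm. Section 6 gives a three node illustration, and Section 7 concludes.

## 2 Preliminaries

Consider $n$ measured states satisfying

$$c_i\dot x_i=\sum_{j\ne i}b_{ij}(x_j-x_i)-g_ix_i+p_i,\qquad c_i>0,\quad b_{ij}\ge0,\quad g_i\ge0. \tag{1}$$

With all $g_i=0$ this is the first-order case of the model in [1]. The *leak* $g_i$ is a link to a node held at zero, such as the ambient or the ground. Some leak is necessary for asymptotic stability.

Write (1) as $C\dot x=-Lx+p$ with $C=\operatorname{diag}(c_i)$, so that $L\mathbf 1\ge0$. We call it a *flow network* if also $L^T\mathbf 1\ge0$, so that the stored quantity $\sum_i c_ix_i$ is transported or lost but not created. It is *reciprocal* if $L=L^T$. RC networks and undirected consensus networks are reciprocal. Balanced directed consensus networks are flow networks too.

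The inputs $p_i$ are zero mean, wide sense stationary and mutually uncorrelated. Their spectra $\Phi_i(\omega)$ are rational, bounded, and positive for $\omega\ne0$. White noise is allowed. If $L$ is singular we require $\Phi_i(0)=0$, so that a stationary solution exists. We call $\theta_i(\omega)=\Phi_i(\omega)/c_i$ the *temperature* of node $i$, and put

$$\Theta=\operatorname{diag}(\theta_i),\qquad H=C^{-1/2}LC^{-1/2}.$$

In a flow network $L+L^T$ is diagonally dominant, so $H+H^T\succeq0$.

**Graphical Representation:** The generative graph has an edge from $j$ to $i$ when $b_{ij}>0$. The *topology* has a link $\{i,j\}$ when $b_{ij}+b_{ji}>0$. The link is two-way if both weights are positive, and one-way otherwise. The *strength* of a pair is

$$h_{ij}=\sqrt{\frac{b_{ij}b_{ji}}{c_ic_j}}=\sqrt{H_{ij}H_{ji}}.$$

One-way links have strength zero. They are never hidden, as (3) below shows.

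**Definition 1** *(Classes).* $\mathcal F_\infty$ is the class of flow networks, of any size, with spectral norm $\|H\|\le1$. For $1\le\kappa<\infty$, the subclass $\mathcal F_\kappa$ is defined by $\theta_i(\omega)\le\kappa\,\theta_j(\omega)$ for all $i,j,\omega$. The *equilibrium* class $\mathcal F_{\rm eq}$ consists of the reciprocal networks in $\mathcal F_1$.

The condition $\|H\|\le1$ only fixes the unit of time. It gives $0\preceq S\preceq I$ for $S=(H+H^T)/2$, and hence

$$h_{ij}\le|S_{ij}|\le\|S-\tfrac12I\|\le\tfrac12 .$$

Equilibrium is a common modeling assumption. For example, identical agents with identical noise spectra running undirected consensus are in equilibrium.

**Definition 2** *(Approximation error).* $E_d=\min_{\deg q\le d}\ \max_{0\le t\le1}|\sqrt t-q(t)|$.

The substitution $t=y^2$ shows that $E_d$ is the error of best approximation of $|y|$ on $[-1,1]$ in degree $2d$. By Bernstein's theorem [14], $2dE_d\to\beta$, where $\beta=0.2801\ldots$ [15]. Thus $E_{2r+1}\sim\beta/(4r)$.

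## 3 Topology Learning by Local Rules

### 3.1 Wiener Filters and Resolution

Let $\hat\jmath=\sqrt{-1}$. For $\omega\neq0$ the matrix $\hat\jmath\omega C+L$ is strictly diagonally dominant. The inverse spectral density of $x$ is therefore the positive definite matrix

$$K(\omega)=(\hat\jmath\omega C+L)^*(C\Theta)^{-1}(\hat\jmath\omega C+L)=C^{1/2}(\hat\jmath\omega I+H)^*\Theta^{-1}(\hat\jmath\omega I+H)C^{1/2}. \tag{2}$$

The non-causal Wiener filter that estimates $x_i$ from the other states is $W_i=(W_{ij})_{j\ne i}$. For $j\neq i$,

$$W_{ij}=-\frac{K_{ij}}{K_{ii}},\qquad \operatorname{Im}K_{ij}=\omega\Big(\frac{b_{ij}}{\theta_i}-\frac{b_{ji}}{\theta_j}\Big). \tag{3}$$

The bilinear discretization used in [1] only reparametrizes the frequency axis, so we work in continuous time.

**Definition 3** *(View).* The *Wiener graph* joins $i\neq j$ when $W_{ij}\not\equiv0$. All distances are measured in this graph, since it is the one available to the learner. For a pair $\{i,j\}$, let $B_r$ be the set of nodes within distance $r$ of $i$ or $j$. The *$r$-view* of the pair is the family $(W_k)_{k\in B_r}$, known exactly at all frequencies.

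**Definition 4** *(Resolution).* An *$r$-local rule* is any function that maps a pair and its $r$-view to "link" or "no link". It has resolution $\epsilon\geq 0$ on a class $\mathcal F$ if, on every network in $\mathcal F$, it reports no false link and reports every pair with $h_{ij}>\epsilon$. The infimum of such $\epsilon$ over all $r$-local rules is $\delta(r,\mathcal F)$.

The algorithm of [1] is a $0$-local rule.

### 3.2 Twin Networks

Two flow networks on the same nodes are *twins at $v$* if their matrices $K$ and $K'$ agree at all frequencies in every entry except $(v,v)$.

**Lemma 1.** *Twins at $v$ have the same Wiener graph and the same phase for every nonzero filter, and $W_k=W_k'$ for all $k\ne v$. Suppose that both lie in $\mathcal F$, that $\{i,j\}$ is not a link of the first, and that $v\notin B_r$. Then $\delta(r,\mathcal F)\ge h'_{ij}$.*

**Proof.** By (3), the only filter that changes is $W_v$, which is multiplied by the positive function $K_{vv}/K'_{vv}$. If $v\notin B_r$, the two views coincide. A rule that reports no false link must then answer "no link" on both. ∎

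The first theorem shows that twins are not confined to special parameter values.

**Theorem 1.** *Consider a flow network with strongly connected generative graph, with $L\mathbf 1>0$ and $L^T\mathbf 1>0$ entrywise, and with input spectra that are constant multiples of one another. For every node $v$, it has a twin at $v$ with the same capacitances and inputs and with $b'_{ij}>0$ for all $i\ne j$. If the network is reciprocal with equal temperatures, so is the twin.*

**Proof.** A common factor in the spectra multiplies $K$ by a scalar, so we may take $\Theta$ constant. Let $G=C^{-1}L$, and let $L'=L-\Theta X$ with $X$ symmetric. The terms of (2) that contain $\omega$ are

$$\omega^2C\Theta^{-1}+\hat\jmath\omega\,(L^T\Theta^{-1}-\Theta^{-1}L),$$

and they are the same for $L'$. Hence

$$K-K'=G^TX+XG-X\Theta C^{-1}X.$$

Since $-G$ is Hurwitz, the map $X\mapsto G^TX+XG$ is invertible on symmetric matrices. By the inverse function theorem, for small $\gamma>0$ the equation $K-K'=\gamma e_ve_v^T$ has a solution

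$$X=\gamma\int_0^\infty e^{-tG^T}e_ve_v^Te^{-tG}\,dt+O(\gamma^2).$$

The matrix $-G$ is irreducible with nonnegative off-diagonal entries, so $e^{-tG}$ is entrywise positive for $t>0$. Thus $X$ is entrywise positive for small $\gamma$, and $b'_{ij}=b_{ij}+\theta_iX_{ij}>0$. The row and column sums of $L'$ remain positive for small $\gamma$. If $L$ is symmetric and $\Theta$ is scalar, then $L'$ is symmetric. ∎

**Remark 1.** On these networks, the phases of all the filters together cannot certify the absence of a single link. Moreover, a deterministic procedure that requests filters $W_k$ one at a time, and is correct on all flow networks, must request all $n$ of them before it declares any link absent.

The links added in Theorem 1 may be very weak. We next ask how strong a hidden link can be.

## 4 Limits on Exact Reconstruction

### 4.1 Colored Inputs

Differently colored inputs allow an ambiguity to travel along a chain without attenuation.

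**Theorem 2.** *Let $0<h<1/2$ and $m\ge1$. There are two asymptotically stable networks in $\mathcal F_\infty$ on the nodes $a,\bar a,1,\dots,m$ that are twins at $m$. The topology of the first is the tree formed by $\{a,1\}$, $\{\bar a,1\}$ and the path $1-2-\cdots-m$. The second has one more link, $\{a,\bar a\}$, of strength $h$. The nonzero weights take values that depend only on $h$. Consequently,*

$$\delta(r,\mathcal F_\infty)=\tfrac12\qquad\text{for every } r\ge0 .$$

**Proof.** Put

$$\varepsilon=\frac{1-2h}{16},\qquad \mu=1-6\varepsilon,\qquad w=\tfrac83h(\mu-h),$$

and abbreviate $x_0=x_a+x_{\bar a}$. With $1\le k\le m$, the first network is

$$\dot x_a=-\mu x_a+p_a,\qquad \dot x_k=-\mu x_k+\varepsilon x_{k-1}+p_k,$$

and the second is

$$\dot x_a=-(\mu-h)x_a+hx_{\bar a}+p_a',\qquad \dot x_k=-\mu x_k+4\varepsilon x_{k-1}+p'_k .$$

In each, the equation for $\bar a$ is obtained by exchanging $a$ and $\bar a$. The inputs at $a$ and $\bar a$ have spectrum $1$, and

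$$\Phi_k=\frac{(2\varepsilon)^{2k}}{w\,(\omega^2+\mu^2)^{k-1}},\qquad \Phi'_k=4\Phi_k .$$

In both networks, every row and column sum of $L$ is at least $\min\{\mu-8\varepsilon,\ \mu-2h-4\varepsilon\}=\min\{1-14\varepsilon,\ 6\varepsilon\}>0$. Also $\|L\|\le\mu+4\sqrt2\,\varepsilon\le1$ and $C=I$. So both are stable members of $\mathcal F_\infty$.

Fix $\omega$ and a complex vector $x$, and let $z=\hat\jmath\omega+\mu$. By (2), $x^*Kx$ is a sum of one term for each node equation. The nodes $a$ and $\bar a$ together contribute

$$\tfrac12(\omega^2+\mu^2)\,|x_a-x_{\bar a}|^2+\tfrac12(\omega^2+\lambda^2)\,|x_0|^2,$$

where $\lambda=\mu$ in the first network and $\lambda=\mu-2h$ in the second. The first contribution exceeds the second by $2h(\mu-h)|x_0|^2=\frac{3w}4|x_0|^2$.

Set $\zeta_k=(z/(2\varepsilon))^kx_k$ for $0\le k\le m$. Node $k$ contributes $w|\zeta_k-\frac12\zeta_{k-1}|^2$ in the first network and $w|\frac12\zeta_k-\zeta_{k-1}|^2$ in the second. The cross terms agree, so the difference is $\frac{3w}4(|\zeta_k|^2-|\zeta_{k-1}|^2)$. Summing over all nodes gives

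$$x^*(K-K')x=\tfrac{3w}4\,|\zeta_m|^2 .$$

Thus the networks are twins at $m$.

These expressions also show that the Wiener graph is the tree together with $\{a,\bar a\}$. Hence node $m$ is at distance $m$ from the pair. Lemma 1 with $m=r+1$ gives $\delta(r,\mathcal F_\infty)\ge h$ for every $h<1/2$. The rule that always answers "no link" has resolution $1/2$. ∎

### 4.2 RC Networks in Equilibrium

Theorem 2 uses leaks, one-way links and different colors. The next lower bound uses none of these. In equilibrium $\Theta=\theta I$, and (2) becomes

$$K=\theta^{-1}\big(\omega^2C+C^{1/2}H^2C^{1/2}\big). \tag{4}$$

The filters thus reveal entries of $H^2$, whereas the links are entries of its square root.

Conversely, let $H$ be symmetric with nonpositive off-diagonal entries and $\|H\|\le1$, and suppose $H\phi=0$ for a positive vector $\phi$. Taking

$$c_i=\phi_i^2,\qquad L=C^{1/2}HC^{1/2},\qquad \theta=\frac{\omega^2}{1+\omega^2}$$

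gives a network in $\mathcal F_{\rm eq}$ with no leaks and with $h_{ij}=-H_{ij}$. We call it the *network of $(H,\phi)$*. Two standard facts supply suitable matrices $H$.

**Lemma 2.** *For $d\ge1$ there are points $0=t_0<t_1<\dots<t_{d+1}=1$ and probability measures $\nu,\nu'$ whose supports are the points of even and odd index respectively. They have equal moments up to degree $d$, and*

$$\int\sqrt t\,d\nu'-\int\sqrt t\,d\nu=2E_d .$$

**Proof.** Let $q$ be the best approximant. By Chebyshev's alternation theorem, $\sqrt t-q(t)$ takes the values $\pm E_d$ alternately at points $t_0<\dots<t_{d+1}$. The derivative of $y-q(y^2)$ has at most $d+1$ monomials, so by Descartes' rule it has at most $d$ positive zeros. Hence $t_0=0$ and $t_{d+1}=1$.

Let $w_k=\prod_{l\ne k}|t_k-t_l|^{-1}$. The functional $f\mapsto\sum_k(-1)^{k+1}w_kf(t_k)$ is $(-1)^d$ times the divided difference of $f$. It vanishes on polynomials of degree at most $d$. It is positive on $\sqrt t$, whose derivative of order $d+1$ has sign $(-1)^d$. Taking $f=1$ shows that the even and odd weights have equal sums. Normalize them to obtain $\nu$ and $\nu'$. Then $\int\sqrt t\,d(\nu'-\nu)$ is positive and equals $\int(\sqrt t-q)\,d(\nu'-\nu)=\pm2E_d$. ∎

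**Lemma 3** (cf. [9]). *Let $J$ be a singular symmetric tridiagonal matrix with negative entries next to the diagonal and $0\preceq J\preceq I$. Then $J$ has a positive null vector, and every off-diagonal entry of $J^{1/2}$ is negative.*

**Proof.** The matrix $I-J$ is entrywise nonnegative and irreducible, with spectral radius $1$. Its Perron vector is the null vector. Also $J^{1/2}=I-\sum_{k\ge1}\big|\binom{1/2}{k}\big|(I-J)^k$. ∎

Let $\nu$ be a probability measure with $m+1$ atoms in $[0,1]$. Let $\pi_0,\dots,\pi_m$ be its orthonormal polynomials, with leading coefficients of alternating sign and $\pi_0=1$. The Jacobi matrix $J(\nu)$ represents multiplication by $t$ in this basis. It is tridiagonal with negative entries next to the diagonal, its eigenvalues are the atoms, and

$$\big(J(\nu)^{1/2}\big)_{0k}=\int\sqrt t\,\pi_k\,d\nu. \tag{5}$$

**Theorem 3.** *For every $r\ge0$,*

$$E_{2r+1}\le\delta(r,\mathcal F_{\rm eq})\le2E_{2r+1}.$$

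*The lower bound is approached by twins without leaks on $r+3$ nodes, whose topologies are the complete graph with and without one link.*

**Proof.** *Lower bound.* Take $\nu,\nu'$ from Lemma 2 with $d=2r+1$, and let $m=r+1$. The measure $\nu$ has $m+1$ atoms, one of which is $0$, and $\nu'$ has $m$ atoms. The leading $m\times m$ block of $J=J(\nu)$ depends only on moments up to degree $2m-1=d$. It therefore equals $J(\nu')$.

For $0<\tau\le1$ let $T_\tau=\operatorname{diag}(1,\dots,1,\tau)$ and $J_\tau=T_\tau JT_\tau$. Lemma 3 applies to $J_\tau$. If $\phi$ is a positive null vector of $J$, then $T_\tau^{-1}\phi$ is one of $J_\tau$. Put $\mu_\tau=(J_\tau^{1/2})_{00}\in[0,1]$. As $\tau\to0$ we have $J_\tau\to J(\nu')\oplus0$. Continuity of the square root, (5) and Lemma 2 give

$$\mu_\tau-\mu_1\to2E_{2r+1}. \tag{6}$$

Fix $\tau$ with $\mu_\tau>\mu_1$. We split node $0$ into two nodes $a,\bar a$. Let $V$ be the isometry with $Ve_0=(e_a+e_{\bar a})/\sqrt2$ and $Ve_k=e_k$ for $1\le k\le m$. Let $f=(e_a-e_{\bar a})/\sqrt2$, which is orthogonal to the range of $V$. For $\sigma\in\{\tau,1\}$ define

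$$H_\sigma=VJ_\sigma^{1/2}V^T+\mu_\tau ff^T,\qquad \phi_\sigma=VT_\sigma^{-1}\phi .$$

Then $\|H_\sigma\|\le1$, $\phi_\sigma>0$ and $H_\sigma\phi_\sigma=0$. Moreover,

$$(H_\sigma)_{a\bar a}=\tfrac12(\mu_\sigma-\mu_\tau),$$

and all other off-diagonal entries are negative. So the network of $(H_\tau,\phi_\tau)$ has every link except $\{a,\bar a\}$. The network of $(H_1,\phi_1)$ has every link, and $h_{a\bar a}=(\mu_\tau-\mu_1)/2$.

Let $T$ be the diagonal matrix on the new nodes that multiplies coordinate $m$ by $\tau$. Since $H_\sigma^2=VJ_\sigma V^T+\mu_\tau^2ff^T$, we have $H_\tau^2=TH_1^2T$. The capacitances satisfy $C_\tau^{1/2}=T^{-1}C_1^{1/2}$. Hence $C^{1/2}H^2C^{1/2}$ is the same for both networks, and $C$ differs only at $m$. By (4) they are twins at $m$.

Because $J$ is tridiagonal, node $m$ is at distance $m=r+1$ from the pair. Lemma 1 and (6) give the lower bound.

*Upper bound.* Let $A=H^2$. By (4),

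$$W_{kl}=-\sqrt{c_l/c_k}\;\frac{A_{kl}}{\omega^2+A_{kk}} .$$

Thus $W_k$ determines $A_{kk}$ unless $k$ is isolated in the Wiener graph, and $W_{kl},W_{lk}$ together determine $A_{kl}$. A walk of length at most $2r+1$ from $i$ to $j\ne i$ stays in $B_r$ and meets no isolated node. So $q(A)_{ij}$ is a function of the $r$-view, where $q$ is the best approximant of degree $2r+1$.

Since $H=A^{1/2}$ and $0\preceq A\preceq I$, we have $|h_{ij}+q(A)_{ij}|\le E_{2r+1}$. The rule that reports a link when $-q(A)_{ij}>E_{2r+1}$ therefore has resolution $2E_{2r+1}$. ∎

The same measures quantify the other exception in [1], in which a link is absent from the Wiener graph before any pruning. Here the answer is exact.

**Theorem 4.** *Let $d\ge1$. Over all networks in $\mathcal F_{\rm eq}$, the largest strength of a link whose ends are at distance greater than $d$ in the Wiener graph is $E_d$. It is attained by a network on the complete graph with $d+2$ nodes whose Wiener graph is a path.*

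**Proof.** For such a pair, $q(H^2)_{ij}=0$ whenever $\deg q\le d$. Hence $h_{ij}\le E_d$. This is the usual decay argument, as in [9].

For equality we follow the idea of [8]. Take $\nu,\nu'$ from Lemma 2, and let $\bar\nu=(\nu+\nu')/2$ and $H=J(\bar\nu)^{1/2}$. By Lemma 3 and (4), $H$ defines a complete network whose Wiener graph is the path $0-1-\cdots-(d+1)$. The function $t_k\mapsto(-1)^k$ has norm one in $L^2(\bar\nu)$ and is orthogonal to all polynomials of degree at most $d$. It therefore equals $\pm\pi_{d+1}$. By (5), $h_{0,d+1}=\frac12\int\sqrt t\,d(\nu'-\nu)=E_d$. ∎

## 5 Reconstruction with a Radius of Optimal Order

Outside equilibrium, $H$ is no longer a matrix square root of the data. We replace the square root by a spectral factor of the part of $K$ that lies in the view.

We use Youla's theorem [16] in the following form. Let $Q(\omega)$ be a Hermitian matrix that is real rational in $\hat\jmath\omega$, finite for real $\omega$, and positive definite for $\omega\ne0$. Then $Q(\omega)=N(\hat\jmath\omega)^*N(\hat\jmath\omega)$ for a square real rational $N(s)$ that has no finite pole in $\operatorname{Re}s\ge0$ and is invertible in $\operatorname{Re}s>0$. This factor is unique up to a constant orthogonal matrix on the left.

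Suppose also that $Q/\omega^2$ tends to a positive diagonal matrix $D$ as $\omega\to\infty$. Then $N(s)=N_1s+N_0+O(1/s)$ with $N_1^TN_1=D$. Define

$$P=N_1^TN_0,\qquad \hat h_{ij}(Q)=-\frac{P_{ij}+P_{ji}}{2\sqrt{D_{ii}D_{jj}}}\quad(i\ne j). \tag{7}$$

This number does not depend on the orthogonal factor. It is unchanged by congruence of $Q$ with a constant positive diagonal matrix. It is also unchanged if $Q$ is multiplied by an even rational function that is bounded above and below by positive constants. Indeed, such a function has a scalar factor $o_0+o_1/s+\cdots$, which turns $D$ into $o_0^2D$ and $P$ into $o_0^2P+o_0o_1D$.

For a network in $\mathcal F_\kappa$ and a pair $\{i,j\}$, let $U=\operatorname{diag}(u_k)$ with $u_k=\theta_i/\theta_k$, and put

$$\bar K=\theta_i\,C^{-1/2}KC^{-1/2}=(\hat\jmath\omega I+H)^*U(\hat\jmath\omega I+H).$$

The next theorem bounds the effect of discarding everything outside the view.

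**Theorem 5.** *For every network in $\mathcal F_\kappa$ with $\kappa<\infty$, every pair $\{i,j\}$ and every $r\ge0$, the principal submatrix $\bar K_{BB}$ on $B=B_r$ satisfies*

$$\big|\hat h_{ij}(\bar K_{BB})-\hat h_{ij}(\bar K)\big|\le\frac{3\kappa}{r+1}.$$

*If $W_{ij}$ is real at all frequencies, then $\hat h_{ij}(\bar K)=h_{ij}$.*

**Proof.** *Step 1: the full factor.* Each $u_k$ is rational with values in $[1/\kappa,\kappa]$. So $u_k=|o_k(\hat\jmath\omega)|^2$, where $o_k$ is real rational with no zero or pole in the closed right half plane or at infinity. Write $\Omega(s)=\operatorname{diag}(o_k(s))=\Omega_0+\Omega_1/s+\cdots$. A spectral factor of $\bar K$ is $N(s)=\Omega(s)(sI+H)$. For this factor,

$$N_1=\Omega_0,\qquad D=\Omega_0^2=U(\infty),\qquad P=DH+\Omega_0\Omega_1 .$$

If $W_{ij}$ is real, then (3) gives $D_{ii}H_{ij}=D_{jj}H_{ji}$. Both sides then equal $-\sqrt{D_{ii}D_{jj}}\,h_{ij}$, so $\hat h_{ij}(\bar K)=h_{ij}$.

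Let $\tilde N,\tilde N_1,\tilde P$ be the corresponding objects for $\bar K_{BB}$, so that $\tilde N_1^T\tilde N_1=D_{BB}$. Let $X$ be the symmetric part of $\tilde P-P_{BB}$. We must bound $|X_{ij}|/\sqrt{D_{ii}D_{jj}}$.

*Step 2: an energy identity.* Call a real rational vector $\xi(s)$ *admissible with initial value $v$* if it has no pole in $\operatorname{Re}s\ge0$ and $\xi=v/s+v_2/s^2+O(s^{-3})$. Write $\|y\|_2^2=\frac1{2\pi}\int_{\mathbb R}|y(\hat\jmath\omega)|^2d\omega$, and define

$$\mathcal J(\xi)=\frac1{2\pi}\int_{\mathbb R}\big(\xi^*\bar K\xi-v^TDv\big)\,d\omega-v^TDv_2 .$$

The vector $y=N\xi-N_1v$ is stable and strictly proper. Closing the contour in the right half plane gives

$$\frac1\pi\int_{\mathbb R}\operatorname{Re}y(\hat\jmath\omega)\,d\omega=\lim_{s\to\infty}sy(s)=N_0v+N_1v_2 .$$

Since $\xi^*\bar K\xi-v^TDv=|y|^2+2(N_1v)^T\operatorname{Re}y$, it follows that

$$\mathcal J(\xi)=v^TPv+\|N\xi-N_1v\|_2^2. \tag{8}$$

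If $\xi$ is supported on $B$, the same computation with $\tilde N$ gives

$$\mathcal J(\xi)=v^T\tilde Pv+\|\tilde N\xi-\tilde N_1v\|_2^2. \tag{9}$$

*Step 3: $X\succeq0$.* The only possible pole of $\tilde N^{-1}$ in $\operatorname{Re}s\ge0$ is at $0$. Let $\ell\ge0$ be its order. For $v\in\mathbb R^B$ and $\eta>0$, the vector

$$\xi=\Big(\frac s{s+\eta}\Big)^{\ell}\tilde N^{-1}\tilde N_1v,$$

extended by zero outside $B$, is admissible with initial value $v$. Rescaling $\omega$ shows that the last term of (9) is a constant times $\eta$. By (8), $v^T\tilde Pv+O(\eta)\ge v^TPv$. Letting $\eta\to0$ gives $v^TXv\ge0$.

*Step 4: the diagonal of $X$.* Fix $k\in\{i,j\}$. Let $\rho_l=\min\{\operatorname{dist}(k,l),\,r+1\}$ and $\alpha=\pi/(4(r+1))$. Define

$$\chi=\operatorname{diag}\big(\cos(2\alpha\rho_l)\big),\qquad \psi=\operatorname{diag}\big(\sin(2\alpha\rho_l)\big),\qquad \Sigma=\operatorname{diag}\big((-1)^{\rho_l}\big).$$

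An entry $\bar K_{ll'}$ vanishes unless $|\rho_l-\rho_{l'}|\le1$. Comparing entries therefore gives

$$\chi\bar K\chi+\psi\bar K\psi=\cos^2\!\alpha\;\bar K+\sin^2\!\alpha\;\Sigma\bar K\Sigma. \tag{10}$$

For $\eta>0$ take

$$\xi(s)=\frac{o_k(\infty)}{o_k(s)}\big((s+\eta)I+H\big)^{-1}e_k .$$

The vectors $\xi$, $\chi\xi$ and $\Sigma\xi$ are admissible with initial value $e_k$. They have the same $k$th component, and hence the same term $v^TDv_2$. The vector $\chi\xi$ is supported on $B$. By (9), (10) and $\psi\bar K\psi\succeq0$,

$$\tilde P_{kk}\le\mathcal J(\chi\xi)\le\cos^2\!\alpha\;\mathcal J(\xi)+\sin^2\!\alpha\;\mathcal J(\Sigma\xi). \tag{11}$$

Direct substitution gives

$$N\xi-N_1e_k=-\eta\,\Omega\xi,\qquad N\Sigma\xi-N_1e_k=\Omega\,(H\Sigma-\Sigma H-\eta\Sigma)\,\xi .$$

On the imaginary axis $\|\Omega\|^2\le\kappa|o_k|^2$. Also $\|e^{-tH}\|\le1$ for $t\geq0$, because $H+H^T\succeq0$. By Parseval's identity, every constant matrix $Z$ satisfies

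$$\|\Omega Z\xi\|_2^2\le\kappa D_{kk}\|Z\|^2\int_0^\infty e^{-2\eta t}|e^{-tH}e_k|^2\,dt\le\frac{\kappa D_{kk}\|Z\|^2}{2\eta}.$$

Combining this with (8), (11) and $\|H\|\le1$ yields

$$X_{kk}\le\kappa D_{kk}\,\frac{\eta^2\cos^2\alpha+(2+\eta)^2\sin^2\alpha}{2\eta}.$$

With $\eta=2\sin\alpha$, the fraction equals

$$2\sin\alpha\,(1+\sin\alpha)\le\frac{\pi}{2(r+1)}\Big(1+\frac1{\sqrt2}\Big)<\frac3{r+1}.$$

Step 3 gives $|X_{ij}|\le\sqrt{X_{ii}X_{jj}}$, which completes the proof. ∎

The resulting rule first applies a phase test in the spirit of [1]. It then examines the pairs that the phase leaves undecided.

---

**Algorithm 1: Topology Learning by Local Spectral Factorization**

**Input:** a pair $\{i,j\}$, its $r$-view, and the bound $\kappa$.
**Output:** "link" or "no link".

1. If $W_{ij}$ is not real at some frequency, return "link".
2. If $i$ and $j$ are not connected in the Wiener graph restricted to $B=B_r$, return "no link".
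3. Set $Q_{ii}=1+\omega^2$. Along the edges $\{k,l\}$ of a spanning tree of that graph rooted at $i$, set $Q_{ll}=Q_{kk}\,W_{kl}/\overline{W_{lk}}$.
4. Set $Q_{kl}=-Q_{kk}W_{kl}$ for all distinct $k,l\in B$.
5. Compute $\hat h_{ij}(Q)$ from (7). Return "link" if it exceeds $3\kappa/(r+1)$, and "no link" otherwise.

---

**Theorem 6.** *Let $\kappa<\infty$. On every network in $\mathcal F_\kappa$, Algorithm 1 reports no false link. It reports every one-way link and every two-way link of strength greater than $6\kappa/(r+1)$. Hence*

$$E_{2r+1}\le\delta(r,\mathcal F_\kappa)\le\frac{6\kappa}{r+1}.$$

**Proof.** By (3), Step 1 reports only true links, and it reports all one-way links. Suppose now that $W_{ij}$ is real at all frequencies. Theorem 5 gives

$$|\hat h_{ij}(\bar K_{BB})-h_{ij}|\le\frac{3\kappa}{r+1}.$$

It thus suffices to show that the algorithm returns "link" exactly when $\hat h_{ij}(\bar K_{BB})>3\kappa/(r+1)$.

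If it stops in Step 2, then $\bar K_{BB}$ is block diagonal with $i$ and $j$ in different blocks. The factor may be taken block diagonal, so $\hat h_{ij}(\bar K_{BB})=0$.

Otherwise, (3) shows that Steps 3 and 4 produce

$$Q=\frac{1+\omega^2}{K_{ii}}\,K_{BB}=\frac{1+\omega^2}{c_i\bar K_{ii}}\;C_{BB}^{1/2}\,\bar K_{BB}\,C_{BB}^{1/2}.$$

Here $H_{ii}>0$, since otherwise row $i$ and column $i$ of $L$ would vanish and $i$ would be isolated. Also $\omega^2+H_{ii}^2\le\bar K_{ii}\le\omega^2+\kappa$. The scalar factor is therefore bounded above and below by positive constants. The invariances noted after (7) give $\hat h_{ij}(Q)=\hat h_{ij}(\bar K_{BB})$.

The lower bound follows from Theorem 3, because $\mathcal F_{\rm eq}\subset\mathcal F_\kappa$. ∎

**Remark 2.** The obstruction comes from the absence of inertia. Add a term $m_i\ddot x_i$ with $m_i>0$ to the left side of every equation in (1), and assume that the ratios of the input spectra are bounded. The leading terms of $K$ then give

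$$\lim_{\omega\to\infty}\omega^2W_{ij}=-\frac{1}{m_i^2}\Big(m_ib_{ij}+m_jb_{ji}\lim_{\omega\to\infty}\frac{\Phi_i}{\Phi_j}\Big).$$

This limit is nonzero exactly on links, so a $0$-local rule is exact for such networks.

## 6 Illustration on a Three Node Network

Both kinds of hidden link already occur on the nodes $a,\bar a,1$, with equal temperatures. To keep integer entries, we do not normalize time. Consider a path and a triangle,

$$L=\begin{pmatrix}4&0&-4\\0&4&-4\\-4&-4&8\end{pmatrix},\qquad L'=\begin{pmatrix}3&-1&-2\\-1&3&-2\\-2&-2&4\end{pmatrix},$$

with $C=\operatorname{diag}(2,2,16)$ and $C'=\operatorname{diag}(2,2,1)$. Then

$$LC^{-1}L=L'C'^{-1}L'=\begin{pmatrix}9&1&-10\\1&9&-10\\-10&-10&20\end{pmatrix}.$$

By (4) the networks are twins at node $1$. In both, $W_{a\bar a}=-1/(2\omega^2+9)$. This filter has phase $\pi$ at all frequencies, so the rule of [1] deletes a true link of the triangle. Any other rule based on $W_a$ and $W_{\bar a}$ also errs on one of the two networks.

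If the triangle has capacitances $(3,3,2)$ instead, then $W_{a\bar a}\equiv0$. In this case $h_{a\bar a}=1/3$ and $\|H\|=8/3$. The normalized strength is $1/8=E_1$, the extreme value in Theorem 4.

## 7 Conclusion

For first-order flow networks, the pathological exception in phase-based topology learning cannot be removed by any rule that reads non-causal Wiener filters within a fixed radius. With unrestricted input colors, enlarging the radius gives no worst-case improvement. With rational spectra and a fixed bound on the temperature ratios, the best resolution is of order $1/r$, and local spectral factorization attains this order. In equilibrium, the radius needed for resolution $\epsilon$ lies between $(\beta/4+o(1))/\epsilon$ and $(\beta/2+o(1))/\epsilon$.

Twins have different spectral densities, so these bounds do not restrict methods that use the whole spectrum or causal predictors. Our upper bounds assume exact filters, and we have not analyzed finite samples. We leave open the factor of two in Theorem 3, the best dependence on $\kappa$, and whether an exact local rule exists for equilibrium networks of bounded degree.
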